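# On the Minimax Exponent for Generalized Entropy Functionals of a Normal Mixture Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best possible accuracy of estimating the generalized Shannon entropy $\int f^\delta\log f$, $0<\delta<1/2$. Here $f$ is the density of a sub-Gaussian signal, with variance proxy $\tau$, observed in standard normal noise, and a normal lower envelope for $f$ may be known. The minimax risk is shown to be $n^{-\beta+o(1)}$, where $\beta$ is the value of an extremal problem for subharmonic functions. The part of the integral lying beyond the sample has size $n^{-\delta+o(1)}$, and we determine exactly when the risk is polynomially smaller. Without an envelope this happens if and only if $\tau<1/3$. For the strongest envelope it always happens, and $\beta$ is found in closed form. For bounded signals the root-$n$ rate is still unattainable, and we find the sharp constant in the exponent of the loss.

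**2020 Mathematics Subject Classification.** Primary 62G05, 62C20; Secondary 62G20, 31A05.

**Key words and phrases.** Integral functional, truncated plug-in estimator, minimax lower bound, entropy, normal mixture, subharmonic function.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$, and consider the functional

$$I(f)=\int_{-\infty}^{\infty}\varphi\big(x,f(x),\dots,f^{(m)}(x)\big)\,dx. \tag{1}$$

A density estimator $\widehat f_n$ and a window $[-s_n,s_n]$ give the truncated plug-in estimator

$$I(\widehat f_n,s_n)=\int_{-s_n}^{s_n}\varphi\big(x,\widehat f_n(x),\dots,\widehat f_n^{(m)}(x)\big)\,dx. \tag{2}$$

This construction goes back to Bhattacharya (1967) and Dmitriev and Tarasenko (1973). Nadaraya and Sokhadze (2014) studied it for integrands of polynomial growth. They choose the window from a known envelope $H(x)\ge\sup_{|y|\le x}1/f(y)$, typically $H(x)=Ce^{x^2}$, and observe that it grows slowly. One of their examples is the first of the functionals

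$$I_{S,\delta}(f)=\int_{-\infty}^{\infty} f^\delta\log f\,dx,\qquad I_{R,\delta}(f)=\int_{-\infty}^{\infty} f^\delta\,dx. \tag{3}$$

Normal location mixtures are the standard densities with such an envelope. For them, Cao et al. (2020) bounded the error of (2) for Fisher information, and Ghosh et al. (2026) studied inference for Shannon entropy. Goldfeld et al. (2020) and Kotekal (2025) obtained optimal rates for these two functionals when the signal itself is sampled. Han et al. (2020) found the minimax rate for Shannon entropy over Lipschitz balls with light tails.

These works do not cover (3) with $\delta<1/2$. In this range the influence function has infinite variance, and the main difficulty lies where there are no data. For a normal density, the region beyond the extreme observations contributes $n^{-\delta+o(1)}$ to the integral. A more accurate estimator must account for this region.

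Our aim is to find, for sub-Gaussian normal mixtures, when this is possible, by how much, and what the envelope contributes. Theorem 3.1 identifies the minimax exponent for (3) and gives the corresponding upper bound for general functionals (1). Theorem 3.2 finds the critical envelope. Theorem 3.3 computes the exponent for the strongest envelope, and Theorem 3.4 treats bounded signals. We know of no earlier minimax result for (3) with $\delta<1/2$ in these classes.

Several ideas come from earlier work. The reduction to a Hellinger modulus of continuity follows Donoho and Liu (1991), and Polyanskiy and Wu (2019) evaluated such moduli by complex analysis. Batenkov, Demanet and Mhaskar (2019) used potential theory for the deterministic extrapolation of entire functions. Kim (2014) used Hermite perturbations of normal mixtures. The approximation step in Lemma 3.4 is that of Demailly (1992). Related effects occur in comparisons of divergences between normal mixtures. Jia, Polyanskiy and Wu (2023) found a threshold at $\tau=1$, and Jung and Gao (2026) found exponent corrections of the same order as those in Theorem 3.4.

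## 2 Preliminaries

Let $g_v$ be the $N(0,v)$ density. Put $g=g_1$, $L=\log n$ and $d_H^2(f_0,f_1)=\int(\sqrt{f_0}-\sqrt{f_1})^2$. The integrand in (1) is abbreviated to $\varphi[f]$. Positive constants $c,C$ do not depend on $n$, $x$ or the density, and terms $o(1)$ are uniform over the class of densities considered.

**Assumption (φ1).** The function $\varphi(x,x_0,\dots,x_m)$ and its derivatives $\varphi_{(i)}=\partial\varphi/\partial x_i$, $0\le i\le m$, are continuous for $x_0>0$.

**Assumption (φ2).** There are $\delta\in(0,1]$ and $\nu\ge0$ such that, for $0<x_0\le1$,

$$|\varphi|+x_0\sum_{i=0}^m|\varphi_{(i)}|\le Cx_0^\delta\Big(1+|x|+|\log x_0|+\sum_{k=1}^m\frac{|x_k|}{x_0}\Big)^\nu .$$

Both functionals (3) satisfy these assumptions with $m=0$.

Fix $\tau>0$ and $A\ge3$. Put $\sigma^2=1+\tau$ and fix $v\in[1,\sigma^2]$.

**Assumption (f1).** $f(x)=\int g(x-\theta)\,P(d\theta)$ for a probability measure $P$.

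**Assumption (f2).** $\int e^{\lambda\theta}P(d\theta)\le Ae^{\tau\lambda^2/2}$ for all real $\lambda$.

**Assumption (f3).** If $v>1$, then $f\ge g_v/A$. If $v=1$, no envelope is imposed.

These assumptions define a convex class $\mathcal F$. Let $\mathcal B_M$, $M>0$, be the class of densities (f1) with $P$ supported in $[-M,M]$. It is contained in $\mathcal F$ when $\tau=v=1$ and $A$ is large. For $\mathcal G=\mathcal F$ or $\mathcal B_M$, put

$$\mathcal R_n(I,\mathcal G)=\inf_{\widehat I}\ \sup_{f\in\mathcal G}E_f|\widehat I-I(f)|,$$

where the infimum is over all estimators. In (2) we take $\widehat f_n$ to maximize the likelihood over a smallest $n^{-4}$-net $\mathcal N_n\subset\mathcal G$ in the $L_1$ metric.

Write $\zeta=\xi+i\eta$. A pair $(u,w)$ is called *admissible* if $u$ is subharmonic on $\mathbb C$, the function $w(\xi)+\xi^2$ is convex on $\mathbb R$, and

$$-\frac{\xi^2}{v}\le w(\xi)\le-\frac{\xi^2}{\sigma^2},\qquad u(\xi+i\eta)\le w(\xi)+\eta^2,\qquad u(\xi)\le\frac{w(\xi)-1}{2}. \tag{4}$$

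At the point $x=\xi\sqrt{2L}$, the numbers $n^{w}$ and $n^{u}$ will be the sizes of a density and of an undetectable perturbation of it. Define

$$\beta=\beta(\delta,\tau,v)=-\sup\big\{u(\xi)-(1-\delta)w(\xi):\ (u,w)\text{ admissible},\ \xi\in\mathbb R\big\}. \tag{5}$$

By (4), on the real line

$$u-(1-\delta)w\le\min\big\{\delta w,\ -\tfrac12-(\tfrac12-\delta)w\big\}. \tag{6}$$

Moreover, the pair $u=-\frac12-\operatorname{Re}\zeta^2$, $w=-\xi^2/v$ is admissible. Hence $\min(\delta,\frac12)\le\beta\le\frac12$.

Finally, functions $F>0$ and $D$, depending on $n$, form a *test pair* for $\mathcal G$ if $F$ and $F+D$ are positive multiples of members of $\mathcal G$ and

$$0\le D\le F\le Ce^{-cx^2},\qquad \int F\ge1,\qquad \int\frac{D^2}{F}\le\frac1{4n}.$$

## 3 Results

**Lemma 3.1.** *Let $f=P*g\in\mathcal F$, and let $D=Q*g$ for a signed measure $Q$ with $|Q|\le P$. Then*

$$ce^{-x^2/(2v)-C|x|}\le f(x)\le Ae^{-x^2/(2\sigma^2)}, \tag{7}$$

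$$|D(x+iy)|\le f(x)e^{y^2/2},\qquad |D^{(k)}(x)|\le C_k(1+|x|)^kf(x). \tag{8}$$

*Moreover, for large $n$,*

$$\sup_{f\in\mathcal G}P_f\{d_H^2(\widehat f_n,f)>L^3/n\}\le2n^{-3}. \tag{9}$$

**Remark 3.1.** By (7) and (8), all our densities meet the conditions on $f$ in Nadaraya and Sokhadze (2014), for every $m$ and with $H(x)=Ce^{x^2}$. Bounds such as (9) are well known (Ghosal and van der Vaart (2001)).

**Lemma 3.2.** *Let* (φ1) *and* (φ2) *hold. If $f_0,f_1\in\mathcal F$ and $d_H^2(f_0,f_1)\le L^3/n$, then*

$$\int|\varphi[f_1]-\varphi[f_0]|\,dx\le n^{-\beta+o(1)}.$$

**Lemma 3.3.** *Let $0<\delta<1/2$ and let $I$ be either functional in* (3). *Every test pair for $\mathcal G$ satisfies*

$$\mathcal R_n(I,\mathcal G)\ge c\int F^{\delta-1}D\,dx-Cn^{-1/2}.$$

**Lemma 3.4.** *For every $\varepsilon>0$ and all large $n$, there is a test pair for $\mathcal F$ with $\int F^{\delta-1}D\ge n^{-\beta-\varepsilon}$.*

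**Theorem 3.1.** (a) *Let* (φ1) *and* (φ2) *hold, and let $s_n^2\ge2\sigma^2(\beta/\delta)\log n$. Then*

$$\sup_{f\in\mathcal F}E_f|I(\widehat f_n,s_n)-I(f)|\le n^{-\beta+o(1)}.$$

*For each $f\in\mathcal F$, the error is also at most $n^{-\beta+o(1)}$ for all large $n$, with probability 1.*

(b) *If $0<\delta<1/2$ and $I$ is either functional in* (3), *then*

$$\mathcal R_n(I,\mathcal F)=n^{-\beta+o(1)}.$$

**Theorem 3.2.** *Let $0<\delta<1/2$ and*

$$v_*=\frac{9\tau(1+\tau)}{1+9\tau}.$$

*Then $\beta=\delta$ if $v\le v_*$, and $\beta>\delta$ if $v>v_*$. In particular, when no envelope is imposed, $\beta>\delta$ if and only if $\tau<1/3$.*

**Theorem 3.3.** *Let $0<\delta<1/2$, $\rho=(1+2\tau)^{-1/2}$ and*

$$B(\delta)=\frac12\left(1-\frac{\operatorname{artanh}\big((1-2\delta)\rho\big)}{\operatorname{artanh}\rho}\right).$$

*If $v=1+\tau$, then $\beta=B(\delta)$. For every $v$ we have $\beta\le B(\delta)<1/2$. If $\delta_v=1-(1-\delta)\sigma^2/v$ is positive, then also $\beta\ge B(\delta_v)$.*

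**Remark 3.2.** Take $f=(g_v+g_{\sigma^2})/2\in\mathcal F$. The window $s_n^2=2\sigma^2\lambda\log n$ omits $n^{-\lambda\delta+o(1)}$ of either integral (3). By Lemma 3.2 and (9), the constant $\beta/\delta$ in Theorem 3.1 therefore cannot be reduced. The range of the sample corresponds to $\lambda=1$. So when $\delta<1/2$ and $v>v_*$, the window must exceed this range by a fixed factor.

**Theorem 3.4.** *Let $0<\delta<1/2$ and $M>0$, and let $I$ be either functional in* (3). *Then*

$$\mathcal R_n(I,\mathcal B_M)=\frac1{\sqrt n}\exp\left\{\Big(\frac12\log\frac{1-\delta}{\delta}+o(1)\Big)\frac{\log n}{\log\log n}\right\}.$$

**Remark 3.3.** For $v_*<v<1+\tau$ we have the characterization (5) and the bounds above, but no closed formula. The estimator $\widehat f_n$ uses the parameters of the class, though not $\varphi$. We make no claim about its computational cost.

## 4 Proofs

*Proof of Lemma 3.1.* The upper bound in (7) follows from (f2) and the inequality $-(x-\theta)^2/2\le\lambda^2/2-\lambda(x-\theta)$ with $\lambda=x/\sigma^2$. The lower bound follows from (f3) when $v>1$. When $v=1$, it follows from $P([-C,C])\ge1/2$, which is a consequence of (f2).

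The first part of (8) holds because $|g(x+iy)|=g(x)e^{y^2/2}$. For the second part, use $|g^{(k)}(t)|\le C_k(1+|t|)^kg(t)$ with $t=x-\theta$. The set $|t|\le2|x|$ contributes at most $C_k(1+|x|)^kf(x)$. Its complement contributes at most $C_ke^{-x^2}$, which is $O(f(x))$ by (7).

Outside $|x|\le C\sqrt L$, each $f\in\mathcal G$ has mass at most $n^{-5}$. Cover this interval by $O(\sqrt L)$ unit intervals. Since $|f|\le1$ on the strip $|y|\le1$, the Taylor coefficients at their midpoints are bounded by 1. The first $O(L)$ coefficients, given to accuracy $n^{-5}$, determine $f$ on each interval to accuracy $Cn^{-5}$. Hence $\log|\mathcal N_n|\le CL^{5/2}$.

Let $f^*\in\mathcal N_n$ be nearest to $f$. Under $f^*$, Markov's inequality for the square root of the likelihood ratio shows that $\widehat f_n$ equals a given $f_1\in\mathcal N_n$ with probability at most $\exp\{-nd_H^2(f_1,f^*)/2\}$. The laws of the sample under $f$ and $f^*$ differ by at most $n^{-3}$ in total variation, and $d_H^2(f,f^*)\le n^{-4}$. A union bound gives (9). □

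*Proof of Lemma 3.2.* Put $F=(f_0+f_1)/2$ and $D=(f_1-f_0)/2$, and assume $D\not\equiv0$. Then $\int D^2/F\le L^3/n$, and (8) holds with $F$ in place of $f$. For $|s|<1$ we have $F+sD\in\mathcal F$ and $F+sD\ge(1-|s|)F$. Differentiating in $s$ and using (φ2), (7) and (8), we obtain

$$\int|\varphi[f_1]-\varphi[f_0]|\,dx\le C\sum_{i=0}^m\int(1+|x|)^CF^{\delta-1}|D^{(i)}|\,dx. \tag{10}$$

Put $R=\sigma/\sqrt\delta$. The region $|x|>R\sqrt{2L}$ contributes at most $n^{-1+o(1)}$.

Fix an integer $k>m$ and put $r=n^{-1/k}$. Let $|x|\le(R+1)\sqrt{2L}$. By (8), $F=(1+o(1))F(x)$ on $[x-r,x+r]$. On this interval $D$ differs from its Taylor polynomial of degree $k-1$ by at most $n^{-1+o(1)}F(x)$. Equivalence of norms on polynomials of degree less than $k$ gives

$$r^i|D^{(i)}(x)|\le C\Big(\frac1r\int_{x-r}^{x+r}D^2\Big)^{1/2}+n^{-1+o(1)}F(x),\qquad 0\le i\le m. \tag{11}$$

Taking $i=0$, we find for large $n$ that

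$$|D(x)|\le n^{-1/2+1/k}F(x)^{1/2}. \tag{12}$$

This also holds for all other real $x$, since there $|D|\le F\le1/n$.

Define

$$w(\xi)=\max\Big\{\frac1L\log\frac{F(\xi\sqrt{2L})}{A},\ -\frac{\xi^2}v\Big\},\qquad u(\zeta)=\frac1L\log\frac{|D(\zeta\sqrt{2L})|}{A}-\frac1k .$$

The function $F(x)e^{x^2/2}$ is the Laplace transform of a positive measure, so it is log-convex. Together with (7), (8) and (12), this shows that $(u,w)$ is admissible.

By (7), $F(\xi\sqrt{2L})\ge n^{w(\xi)-o(1)}$ for $|\xi|\le R+1$. Thus (5) gives $F^{\delta-1}|D|\le n^{-\beta+1/k+o(1)}$ on this range. Substituting into (11), we get

$$F^{\delta-1}|D^{(i)}|\le n^{-\beta+(m+1)/k+o(1)},\qquad |x|\le R\sqrt{2L}.$$

Since $k$ is arbitrary, (10) proves the lemma. □

*Proof of Lemma 3.3.* Dividing $F$ and $D$ by $\int F\in[1,C]$, we may assume $\int F=1$. Put $\mu=\int D$, so that $\mu\le(4n)^{-1/2}$ by the Cauchy–Schwarz inequality. Let $f_0=F$ and $f_1=(F+D)/(1+\mu)$. Then $\int(f_1-f_0)^2/f_0\le1/(4n)$, so the two laws of the sample are within $1/2$ in total variation. Le Cam's two-point bound gives $\mathcal R_n\ge|I(f_1)-I(f_0)|/4$.

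Let $\psi(y)$ be $y^\delta$ or $-y^\delta\log y$. On any interval $(0,C]$ we have $\psi'(y)\ge\delta y^{\delta-1}-C'$ and $|y\psi'(y)|\le C'y^{\delta/2}$. Since $0\le D\le F$, the first bound yields

$$\int\{\psi(F+D)-\psi(F)\}\ge\frac\delta2\int F^{\delta-1}D-C\mu.$$

The second yields $\int|\psi(f_1)-\psi(F+D)|\le C\mu$. □

*Proof of Lemma 3.4.* Choose an admissible pair and a real point $\xi_0$ with

$$u(\xi_0)-(1-\delta)w(\xi_0)>-\beta-\varepsilon. \tag{13}$$

*Step 1: strict inequalities.* Replace $w$ by $\max\{w,-\xi^2/\sigma^2-\xi_0^2\}$. This preserves admissibility and the value $w(\xi_0)$. Fix $a\in(\sigma^{-2},1)$. The harmonic function $u_0=-a\operatorname{Re}\zeta^2-\xi_0^2-1$ satisfies both inequalities for $u$ in (4) with a margin $c(1+|\zeta|^2)$.

Replace $u$ by $(1-\lambda)u+\lambda u_0$, with $\lambda>0$ so small that (13) remains true. Both inequalities now hold with a margin $3\kappa(1+|\zeta|^2)$, for some $\kappa\in(0,1)$.

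*Step 2: an entire function.* We use the following case of the theorem of Ohsawa and Takegoshi (1987).

**Extension theorem.** *There is an absolute constant $C_0$ with the following property. If $\Phi$ is subharmonic on $\mathbb C$ and $\Phi(\zeta_0)>-\infty$, then some entire function $G$ satisfies*

$$G(\zeta_0)=e^{\Phi(\zeta_0)},\qquad \iint\frac{|G|^2e^{-2\Phi}}{(1+|\zeta-\zeta_0|^2)^2}\,d\xi\,d\eta\le C_0 .$$

Apply it with $\Phi=Nu$ and $\zeta_0=\xi_0$, where $N$ is a positive integer. The sub-mean inequality for $|G|^2$ on discs of radius $1/N$ gives

$$|G(\zeta)|\le CN(1+|\zeta|^2)\exp\Big\{N\max_{|\zeta'-\zeta|\le1/N}u(\zeta')\Big\},$$

with $C$ independent of $N$. Put

$$S(\zeta)=G(\zeta)\overline{G(\bar\zeta)},\qquad U=\frac1{2N}\log|S|.$$

Then $S$ is entire, $S\ge0$ on $\mathbb R$, and $U(\xi_0)=u(\xi_0)$. Convexity and (4) imply $|w'(\xi)|\le C(1+|\xi|)$ for the one-sided derivatives. Hence we can fix $N$ so large that

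$$U(\zeta)\le w(\xi)+\eta^2-\kappa(1+|\zeta|^2),\qquad \zeta\in\mathbb C, \tag{14}$$

$$U(\xi)\le\frac{w(\xi)-1}2-\kappa,\qquad |\xi|\le2\sigma. \tag{15}$$

For (15) we used upper semicontinuity: the set where $u(\zeta)<(w(\xi)-1)/2-2\kappa$ is an open neighbourhood of $[-2\sigma,2\sigma]$.

*Step 3: deconvolution.* For the rest of this proof, round $L$ up to a multiple of $2N$. This changes $e^L$ by a bounded factor. Put

$$D(z)=S(z/\sqrt{2L})^{L/(2N)},\qquad p(\theta)=\int D(\theta+iy)g(y)\,dy .$$

Then $D$ is entire, $D\ge0$ on $\mathbb R$, $|D(\zeta\sqrt{2L})|=e^{LU(\zeta)}$, and $p$ is real. For independent standard normal $Z_1,Z_2$, the mean value property gives

$$(p*g)(x)=E\,D(x+Z_1+iZ_2)=D(x).$$

The integrals converge absolutely by (14). The same bound permits a shift of the contour, so that for every real $x$

$$p(\theta)=\frac1{\sqrt{2\pi}}\int D(x+iy)e^{(x+iy-\theta)^2/2}\,dy .$$

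Applying (14) and optimizing over $x$, we obtain

$$|p(t\sqrt{2L})|\le\kappa^{-1/2}e^{-\kappa L}e^{LV(t)},\qquad V(t)=\inf_\xi\{w(\xi)+(\xi-t)^2\}. \tag{16}$$

By Step 1, $-t^2/\tau-\xi_0^2\le V(t)\le-t^2/\tau$. The function $V(t)-t^2$ is concave and finite, so $V$ is continuous. Convex duality for $w+\xi^2$ gives

$$w(\xi)=\max_t\{V(t)-(\xi-t)^2\}. \tag{17}$$

*Step 4: the test pair.* Put

$$q(\theta)=(2\pi\tau)^{-1/2}e^{LV(\theta/\sqrt{2L})},\qquad F=g_v+q*g.$$

By (16), $|p|\le q\le g_\tau$ for large $n$. The mixing measures of $F$ and $F+D$ are $N(0,v-1)+q\,d\theta$ and $N(0,v-1)+(q+p)\,d\theta$. They are positive, their masses lie in $[1,3]$, and their Laplace transforms are at most $3e^{\tau\lambda^2/2}$. After normalization, both mixtures therefore lie in $\mathcal F$. Also $0\le D\le F\le Ce^{-x^2/(2\sigma^2)}$.

By Laplace's method, (17) and the bound $w\ge-\xi^2/v$,

$$F(\xi\sqrt{2L})=e^{L(w(\xi)+o(1))}$$

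uniformly on bounded sets. Use (15) for $|\xi|\le2\sigma$, and $D^2/F\le F$ elsewhere. This gives

$$\int D^2/F\le n^{-1-2\kappa+o(1)}+Cn^{-4}\le\frac1{4n}.$$

Finally, $U$ is continuous at $\xi_0$, because $S(\xi_0)>0$. Integrating $F^{\delta-1}D$ over a small fixed neighbourhood of $\xi_0$ in the variable $\xi$ and using (13) completes the proof. □

*Proof of Theorem 3.1.* By (φ2), (7) and (8),

$$|\varphi[f](x)|\le C(1+|x|)^Ce^{-\delta x^2/(2\sigma^2)},\qquad f\in\mathcal F.$$

So all the integrals involved are uniformly bounded, and $|I(f)-I(f,s_n)|\le n^{-\beta+o(1)}$. Part (a) follows from Lemma 3.2, (9) and the Borel–Cantelli lemma.

Lemmas 3.3 and 3.4 give $\mathcal R_n\ge cn^{-\beta-\varepsilon}-Cn^{-1/2}$ for every $\varepsilon>0$. We have $\beta<1/2$ by Theorem 3.3, whose proof uses only (4) and (5). This proves (b). □

*Proof of Theorem 3.2.* For $\xi_0>0$ and real $a$, introduce the harmonic function

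$$\ell_a(\zeta)=-1-\operatorname{Re}\{2a(\zeta-\xi_0)+(\zeta-\xi_0)^2\}.$$

Completing the square shows that $\ell_a(\xi)\le-\xi^2/\sigma^2$ for all real $\xi$ if and only if

$$Q(a):=\sigma^2a^2-2\xi_0a+\xi_0^2-\tau\le0 .$$

With $a_0=2\xi_0/(3\sigma^2)$ we have

$$Q(a_0)=Q(2a_0)=\tau\,(\xi_0^2/v_*-1). \tag{18}$$

Let $v\le v_*$. Take

$$\xi_0=\sqrt{v_*},\qquad u=\ell_{a_0},\qquad w=\max\{\ell_{a_0},\ \ell_{2a_0},\ -\xi^2/v\}.$$

We have $\ell_a(\xi+i\eta)=\ell_a(\xi)+\eta^2$ and $2\ell_{a_0}(\xi)\le\ell_{2a_0}(\xi)-1$. With (18), this shows that the pair is admissible. Since $u(\xi_0)=w(\xi_0)=-1$, we get $\beta\le\delta$, and hence $\beta=\delta$.

Now let $v>v_*$, and suppose that $\beta=\delta$. Take a maximizing sequence $(u_j,w_j,\xi_j)$ in (5), with $\xi_j\ge0$ by symmetry. By (6), $w_j(\xi_j)\to-1$, and therefore $u_j(\xi_j)\to-1$. By (4) and convexity, along a subsequence $\xi_j\to\xi_0$ and $w_j\to w$ locally uniformly. Since $w(\xi_0)=-1$, we have $\xi_0^2\ge v>v_*$.

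Write $w'(\xi_0+)=-2a$ and $w'(\xi_0-)=-2b$. Convexity gives $\ell_a,\ell_b\le w$ on $\mathbb R$, so $Q(a)\le0$ and $Q(b)\le0$. By (18), both $a$ and $b$ lie in $(a_0,2a_0)$. Hence

$$\gamma:=a-b/2>0.$$

Put $\varepsilon_j=\sup_{|\xi|\le1}|w_j(\xi_j+\xi)-w(\xi_0+\xi)|$ and

$$U_j(\zeta)=u_j(\xi_j+\zeta)+1+2a\xi-\varepsilon_j .$$

These functions are subharmonic, and $U_j(0)\to0$. For $|\zeta|\le1$, (4) gives

$$U_j(\zeta)\le w(\xi_0+\xi)+1+2a\xi+\eta^2. \tag{19}$$

The right side is bounded, equals $\eta^2$ when $\xi=0$, and is $o(|\zeta|)$ as $\zeta\to0$ with $\xi\ge0$. The last inequality in (4) gives, for some $r_0\in(0,1)$ independent of $j$,

$$U_j(\xi)\le\frac{w(\xi_0+\xi)+1}{2}+2a\xi=2\gamma\xi+o(|\xi|)\le\gamma\xi,\qquad -r_0\le\xi\le0 .$$

On the quarter disc $|\zeta|<r_0$, $\pi/2<\arg\zeta<\pi$, consider the harmonic function

$$\gamma\xi+C_1|\zeta|^{3/2}\cos\Big(\frac32\Big(\arg\zeta-\frac{3\pi}4\Big)\Big).$$

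The cosine is at least $\cos(3\pi/8)>0$. So for a large $C_1$ independent of $j$, this function dominates $U_j$ on the boundary, and hence inside. The reflected argument applies to the lower quarter. Thus $U_j(\zeta)\le\gamma\xi+C_1|\zeta|^{3/2}$ on the left half of the disc.

Average over the circle $|\zeta|=r$, using (19) on its right half. We obtain

$$U_j(0)\le-\gamma r/\pi+o(r)\qquad(r\to0),$$

uniformly in $j$. For a small fixed $r$ this contradicts $U_j(0)\to0$.

The last assertion holds because $v_*<1$ is equivalent to $\tau<1/3$. □

*Proof of Theorem 3.3.* Put $T=\operatorname{artanh}\rho$ and $b=\sigma\sqrt{\rho/T}$. In the elliptic coordinates $\zeta=b\cosh(s+i\alpha)$, $s\ge0$, define

$$u_*(\zeta)=-\frac12-\frac{\operatorname{Re}\zeta^2}{2\sigma^2}+\frac{J}{4T},\qquad J=2s-\sinh2s\cos2\alpha,\qquad w_*(\xi)=-\frac{\xi^2}{\sigma^2}.$$

The function $J$ is continuous, harmonic off $[-b,b]$, and zero on this segment. It is nonnegative near each interior point of the segment, since $\partial_sJ=4\sin^2\alpha>0$ there. The two endpoints are removable. Hence $u_*$ is subharmonic on $\mathbb C$.

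On the real line $J\le0$. Therefore $u_*\le(w_*-1)/2$ there, with equality on $[-b,b]$. Next, substitution gives

$$2T\{u_*-w_*-\eta^2\}=s-T+(\rho-\tanh s)\big(\cosh^2s\cos^2\alpha+\rho^{-1}\sinh s\cosh s\sin^2\alpha\big).$$

This vanishes at $s=T$, and its derivative in $s$ is

$$2(\rho-\tanh s)\big(\sinh s\cosh s\cos^2\alpha+\rho^{-1}\cosh^2s\sin^2\alpha\big).$$

So $u_*\le w_*+\eta^2$, with equality on the ellipse $s=T$. Thus $(u_*,w_*)$ is admissible for every $v$.

Put $\Lambda_\delta(\xi)=u_*(\xi)+(1-\delta)\xi^2/\sigma^2$. This even function increases on $[0,b]$. At $\xi=b\cosh s$ it equals

$$-\frac12+\frac{s+\big((1-2\delta)\rho-\tanh s\big)\cosh^2s}{2T}.$$

Its derivative in $s>0$ has the sign of $(1-2\delta)\rho-\tanh s$. Hence $\max\Lambda_\delta=-B(\delta)$, and so $\beta\le B(\delta)$.

Now let $\delta_v>0$, and let $(u,w)$ be any admissible pair. Since $w\le w_*$, we have $u\le u_*$ on $[-b,b]$ and on the ellipse $s=T$. By the maximum principle, $u\le u_*$ everywhere inside the ellipse. Put $\xi_1=b\cosh T$. For $|\xi|\le\xi_1$,

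$$u(\xi)-(1-\delta)w(\xi)\le u_*(\xi)+(1-\delta)\xi^2/v=\Lambda_{\delta_v}(\xi)\le-B(\delta_v).$$

For $|\xi|>\xi_1$, (6) bounds the left side by

$$-\delta\xi_1^2/\sigma^2=\Lambda_\delta(\xi_1)\le\Lambda_{\delta_v}(\xi_1)\le-B(\delta_v).$$

Hence $\beta\ge B(\delta_v)$. When $v=\sigma^2$ we have $\delta_v=\delta$, and the two bounds coincide. □

*Proof of Theorem 3.4.* Let $h_j$ be the Hermite polynomials orthonormal with respect to $g$. Mehler's formula states that

$$\sum_{j\ge0}r^jh_j(y)^2=(1-r^2)^{-1/2}\exp\frac{ry^2}{1+r},\qquad 0<r<1. \tag{20}$$

Fix a small $\varepsilon>0$.

*Upper bound.* Fix $0<r<\delta/(1-\delta)$, and then $a<1$ with $r/(1+r)<a\delta$. Let $f_0,f_1\in\mathcal B_M$ satisfy $d_H^2(f_0,f_1)\le L^3/n$, and define $F,D$ as in the proof of Lemma 3.2. Since $ce^{-M|x|}\le F/g\le e^{M|x|}$,

$$\int(D/g)^2g_a\le C\int D^2/F\le CL^3/n.$$

Expand $D/g=\sum c_jh_j(x/\sqrt a)$. The last bound and the generating function of the Hermite polynomials give

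$$|c_j|\le\min\{CL^{3/2}n^{-1/2},\ M^j/\sqrt{j!}\}.$$

By (10) with $m=0$ and by (20), $|I(f_1)-I(f_0)|\le C\sum_j|c_j|r^{-j/2}$. Split this sum at $K=\lceil(1+\varepsilon)L/\log L\rceil$. It is at most

$$CL^{3/2}n^{-1/2}r^{-K/2}+n^{-(1+\varepsilon)/2+o(1)}.$$

Apply (9) to the estimator $I(\widehat f_n)$, and let $\varepsilon\downarrow0$ and $r\uparrow\delta/(1-\delta)$.

*Lower bound.* Now put $l=\lfloor(1-\varepsilon)L/(2\log L)\rfloor$, $K=2l$ and $\lambda_n=n^{-1/2}e^{-\varepsilon l}$. Define

$$F(x)=g(x)\cosh^K\frac{Mx}K,\qquad y(x)=\frac{K}{\sqrt2M}\tanh\frac{Mx}K,\qquad D=\lambda_nF\,h_l(y)^2 .$$

Then $g\le F\le g\,e^{M^2x^2/(2K)}$ and $2y^2\le x^2$.

The function $h_l(y)^2$ is a polynomial of degree $K$ in $\tanh(Mx/K)$. Since $\sqrt{l!}\,h_l(y)=E(y+iZ)^l$ for a standard normal $Z$, the absolute values of its coefficients sum to at most

$$(CK)^K/l!=n^{(1-\varepsilon)/2+o(1)}\le1/\lambda_n.$$

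Hence $0\le D\le F$. Each product $\cosh^{K-j}(Mx/K)\sinh^j(Mx/K)$ is a combination of exponentials $e^{\theta x}$ with $|\theta|\le M$. Its coefficients are dominated in absolute value by those of $\cosh^K(Mx/K)$. As $g(x)e^{\theta x}=e^{\theta^2/2}g(x-\theta)$, both $F$ and $F+D$ are positive multiples of members of $\mathcal B_M$. Formula (20) with $r=e^{-\varepsilon/2}$ gives, for large $n$,

$$\int D^2/F\le C\lambda_n^2e^{\varepsilon l}\le\frac1{4n}.$$

So $(F,D)$ is a test pair.

For fixed $R$ and $|y|\le R\sqrt l$, we have $x^2/2=y^2+O(1)$ and $dx/dy\ge1$. Therefore

$$\int F^{\delta-1}D\,dx\ge c\lambda_n\int_{|y|\le R\sqrt l}e^{-\delta y^2}h_l(y)^2\,dy. \tag{21}$$

Integrating (20) gives, for small $r$,

$$\sum_jr^j\int e^{-\delta y^2}h_j(y)^2\,dy=\sqrt\pi\,(1-r)^{-1/2}\big(\delta-(1-\delta)r\big)^{-1/2}.$$

The coefficient of $r^l$ is at least $cl^{-1/2}((1-\delta)/\delta)^l$. By (20) with $r=\delta/2$, the region $|y|>R\sqrt l$ contributes at most 1 to this coefficient if $R$ is large. Thus (21) and Lemma 3.3 yield

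$$\sqrt n\,\mathcal R_n(I,\mathcal B_M)\ge cl^{-1/2}e^{-\varepsilon l}\Big(\frac{1-\delta}\delta\Big)^l-C .$$

Since $\varepsilon$ can be taken arbitrarily small, the theorem follows. □

## 5 Some Examples

**(i)** Consider $I_{S,1/4}$ on $\mathcal F$. For $\tau=1/3$ and no envelope, the minimax exponent is $1/4$. The extremal pair in the proof of Theorem 3.2 then describes a standard normal component together with a component of weight $n^{-3/4}$ centred at $\frac12\sqrt{2\log n}$. This is the point where the two branches of the sparse-mixture detection boundary meet (Ingster (1997), Donoho and Jin (2004)).

For the same $\tau$, the envelope $v=4/3$ raises the exponent to $B(1/4)\approx0.302$. For $\tau=0.01$ and no envelope, Theorem 3.3 gives $0.39<\beta<0.40$. For comparison, the window proposed for this functional by Nadaraya and Sokhadze (2014), with $H(x)=Ce^{x^2}$ and bandwidth $n^{-5/12}$, omits $n^{-5/282+o(1)}$ of the integral when $f=g$.

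**(ii)** Consider the Rényi entropy $(1-\delta)^{-1}\log I_{R,\delta}(f)$, $0<\delta<1/2$. By (7), $I_{R,\delta}$ stays between two positive constants. So the rates in Theorems 3.1(b) and 3.4 hold for the Rényi entropy as well. As $\tau\to0$, Theorem 3.3 gives, uniformly in $v$,

$$\beta=\frac12-\frac{\log\big((1-\delta)/\delta\big)}{2\log(2/\tau)}+O(\tau).$$

**(iii)** The functional $\int(f')^2f^{\delta-2}$, $0<\delta\le1$, satisfies (φ2). Theorem 3.1(a) therefore gives it the rate $n^{-\beta+o(1)}$ on $\mathcal F$. Shannon entropy, the extended Fisher information $\int(f')^{2k}/f$ with integer $k\ge1$, and $\int|x|^\gamma(f')^2$ with $\gamma\ge0$ all satisfy (φ2) with $\delta=1$. The same density estimator gives each of them the rate $n^{-1/2+o(1)}$. For the functionals in this example we assert only these upper bounds.
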